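# A Sharp Reverse Comparison Between Markov and Independent Samples, With Applications to ℓ¹-Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Markov resampling has been proposed as a way to learn faster than independent and identically distributed (i.i.d.) samples allow. Upper bounds for Markov chains cannot decide whether this is possible, so we prove the reverse inequality. Consider a stationary, reversible, uniformly ergodic chain with separation time $\tau$, and any function class with an integrable envelope. For $m\ge2\tau+2$, the expected uniform deviation of $m$ i.i.d. samples is at most $432\tau^2$ times that of $m$ steps of the chain. The order $\tau^2$ is optimal. The inequality follows from a structure theorem: for any chain with finite separation time, reversible or not, every gain in rate comes from telescoping sums.

For least squares over a norm ball of exact entropy exponent $s<2$, with an interior target and bounded nondegenerate noise, we deduce that reversible chains with bounded $\tau$ cannot improve the rate $m^{-2/(2+s)}$. For $\ell^1$-regularized regression with bounded, possibly indefinite kernels and a bounded source function, they cannot improve the worst-case exponent $1/2$. If the noise has a uniformly continuous component in the sense of Definition 4, a nonreversible chain built from the data distribution raises this exponent to $1$, the largest possible value.

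**Index Terms**—Empirical process, $\ell^1$ regularization, learning theory, Markov resampling, reversibility, uniformly ergodic Markov chains.

## I. INTRODUCTION

Least square regression with an $\ell^1$ penalty on kernel coefficients ($\ell^1$-LSR) yields sparse models and does not need a positive definite kernel. Its learning rates for i.i.d. samples were studied in [2], [3]. Gong, Zou, and Xu [1] proposed to train it on a uniformly ergodic Markov chain produced by Metropolis-type resampling, and argued that this improves the rate from $O(m^{-1/2})$ to $O(m^{-1})$.

Their bound [1, Th. 2] approaches $m^{-1}$ only as the capacity exponent tends to zero, and i.i.d. samples also satisfy its mixing hypothesis. The question behind their work therefore remains: *can the dependence in a rapidly mixing chain make a learning algorithm converge faster than independent samples from the same distribution?* Minimax lower bounds for i.i.d. data do not answer it, because a transition kernel adapted to the distribution can carry extra information.

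Research on dependent samples has mostly gone in the opposite direction. Blocking [4] and regeneration [5]–[7] bound Markov empirical processes from above. Ziemann and Tu [8] showed that i.i.d. rates can survive slow mixing, while Bresler *et al.* [9] showed that some chains cost a factor of the mixing time. Thinning [10] improves on random subsamples by selecting from a larger pool, without a restriction to rapidly mixing chains.

Less is known about the best case. For one function, the spectral variance formula [11] limits the gain of a reversible chain, and degenerate variance is tied to telescoping sums [12], [13]. Second moments, however, do not control a supremum at a finite sample size. De Bernardini, Gallesco, and Popov [14] coupled Markov and i.i.d. empirical measures, but for regular transition densities close to a constant. We know of no earlier reverse inequality for arbitrary function classes and general reversible uniformly ergodic chains.

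The contributions are as follows.

1) For chains with finite separation time, we show that the uniform deviations over any class are governed by independent transitions, after one telescoping correction (Theorem 1).

2) For reversible chains, we deduce that the gain over i.i.d. samples is $O(\tau^2)$, and we prove this order sharp (Theorems 2 and 3). In particular, the two sampling schemes have the same bounded Donsker classes.

3) For targets in the hypothesis space and nondegenerate noise, we show that rates proved for such chains by error decomposition are also i.i.d. rates. Under an exact entropy condition, we bound the actual error from below (Theorems 4 and 5).

4) We determine when the improvement proposed in [1] is possible in the worst case over bounded kernels. With bounded separation time, it fails for reversible chains and for $\pm1$ noise. For noise with a continuous component, a nonreversible chain achieves it up to logarithms (Theorems 6 and 7).

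The main proof combines Nummelin's splitting [15] with Hájek's projection [16]. The new step is to project the empirical measure twice, once on states and once on transitions, and to subtract the results.

Section II fixes notation. Section III states the bounds, Section IV constructs the nonreversible chain, and Section V concludes. The proofs are in the appendixes.

## II. PRELIMINARIES

### A. Stochastic Input Processes

Let $(z_t)$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal $\rho$. Write $\Pi(z,\cdot)=\rho$ and $P^*f(w)=\mathbb E[f(z_0)\mid z_1=w]$. The chain is *reversible* if $(z_0,z_1)$ and $(z_1,z_0)$ have the same law. Relations between kernels are understood $\rho$-almost everywhere.

*Definition 1:* The *separation time* $\tau$ is the least integer $t\ge1$ with $P^t\ge\Pi/2$. We denote by $\sigma$ the separation time of $P^*P$, the multiplicative reversibilization of [17].

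Thus $P^\tau=(\Pi+R)/2$ for a Markov kernel $R$ preserving $\rho$, so a finite $\tau$ implies uniform ergodicity. For a reversible chain, $P^*P=P^2$ and $\sigma\le\tau$.

*Remark 1:* Every reversible uniformly ergodic chain has finite $\tau$, by an argument familiar for finite chains [18]. Suppose $\sup_{z,A}|P^t(z,A)-\rho(A)|\le1/4$. Let $q$ be the minimum of $1$ and the density of the absolutely continuous part of the law of $(z_0,z_t)$ with respect to $\rho\otimes\rho$. Then $q$ is symmetric and $\int q(u,v)\rho(dv)\ge3/4$. Since $ab\ge a+b-1$ on $[0,1]^2$, we get $\int q(u,v)q(v,w)\rho(dv)\ge1/2$. Hence $\tau\le2t$.

Function classes are countable and have an integrable envelope. Classes separable in the uniform norm are treated through a countable dense subset.

*Definition 2:* With $z_i'$ i.i.d. from $\rho$, put
$$U_P(m,F)=\mathbb E\sup_{f\in F}\Big|\sum_{t=1}^m(f(z_t)-\rho f)\Big|,\qquad U(n,F)=\mathbb E\sup_{f\in F}\Big|\sum_{i=1}^n(f(z_i')-\rho f)\Big|.$$
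For functions of two states, $U$ is defined with i.i.d. copies of $(z_0,z_1)$.

For $\tau<\infty$, define
$$Jf(u,v)=\mathbb E\Big[\sum_{t=1}^{\tau-1}f(z_t)\,\Big|\,z_0=u,\ z_\tau=v\Big],$$
$$Hf(u)=\int Jf(u,v)\rho(dv),\qquad \tilde Hf(v)=\int Jf(u,v)\rho(du).$$
The measure $\rho\otimes\rho$ is at most twice the law of $(z_0,z_\tau)$. Hence $HF$ and $\tilde HF$ are well defined and have integrable envelopes. Finally, set
$$\Delta f(z,w)=f(w)+Hf(w)-Hf(z).\tag{1}$$

### B. Learning With ℓ¹ Regularizer

Each state now carries an example $(x,y)\in X\times[-2,2]$, and possibly hidden coordinates. We also write $\rho$ for the law of the example and $\rho_X$ for that of $x$. Let $f_\rho(x)=\mathbb E[y\mid x]$ and $\xi=y-f_\rho(x)$. The expected and empirical square losses are $\mathcal E$ and $\mathcal E_{\mathbf z}$. The population and empirical $L^2$ norms are $\|\cdot\|_\rho$ and $\|\cdot\|_{\mathbf z}$, so $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

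Given a kernel $K$, write $K_u=K(\cdot,u)$. The $\ell^1$-LSR estimator $f_{\mathbf z,\lambda}=\sum_tc_tK_{x_t}$ minimizes $\mathcal E_{\mathbf z}(f)+\lambda\sum_t|c_t|$. Its error is $\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2$, where $\pi$ clips to $[-2,2]$.

*Definition 3:* A problem $(K,\rho)$ is *admissible* if $K$ is measurable, $|K|\le1$, and $f_\rho=\int K_u\,g(u)\rho_X(du)$ with $|g|\le1$.

*Definition 4:* The noise is *nondegenerate* if $\mathbb E(|\xi|\mid x)\ge\nu$ for some $\nu\in(0,1]$. It is *diffuse* if there are $\alpha,\omega>0$ such that every $\rho(\cdot\mid x)$ dominates $\alpha$ times the uniform law on an interval of length $\omega$, with measurable center.

We also use a normed function space $\mathcal B$ with $\|f\|_\infty\le\|f\|$, whose unit ball $\mathcal B_1$ is separable in the uniform norm. Examples are the space $\mathcal H_0$ of [1] and reproducing kernel Hilbert spaces, for continuous kernels bounded by $1$ on a compact metric space. Put
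$$G_\delta=\{h\in\mathcal B_1:\|h\|_\rho\le\delta\}.$$
The classes $\xi G_\delta$ and $G_\delta^2$ consist of the functions $\xi h$ and $h^2$ with $h\in G_\delta$. Constants $c,C>0$ are absolute unless stated otherwise.

## III. BOUNDS OF GENERALIZATION PERFORMANCE

### A. Uniform Deviations

**Theorem 1:** Let $\tau<\infty$, $m\ge2\tau+2$, and $n=\lfloor(m-1)/(2\tau+1)\rfloor$. For every class $F$,
$$U(n,\Delta F)\le8\,U_P(m,F).\tag{2}$$
Moreover, for $0<\theta\le1$, we have $U_P(m,F)=O(m^\theta)$ if and only if $U(m,\Delta F)=O(m^\theta)$.

The correction in (1) telescopes along a path, and it depends neither on the class nor on the sample size. Any improvement in rate is therefore already visible with independent transitions, once this correction is made. The next theorem shows that reversibility makes the correction nearly useless.

**Theorem 2:**

(a) If $\tau,\sigma<\infty$ and $m\ge2\tau+2$, then for every class $F$,
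$$U(m,F)\le432\,\tau\sigma\,U_P(m,F).\tag{3}$$
In particular, a reversible uniformly ergodic chain satisfies (3) with constant $432\tau^2$.

(b) Suppose instead that $P$ is reversible and
$$\beta(t):=\int\sup_A|P^t(z,A)-\rho(A)|\,\rho(dz)\le a\varphi^t,\qquad \varphi<1.$$
For all large $m$ and every class bounded by $1$,
$$U(m,F)\le C_{a,\varphi}(\log m)^2\big(U_P(m,F)+m^{-2}\big).$$

Part (b) covers the reversible $V$-geometrically ergodic chains of [1, Remark 1].

**Corollary 1:** Let $P$ be reversible and uniformly ergodic. For $0<\theta\le1$, we have $U_P(m,F)=O(m^\theta)$ if and only if $U(m,F)=O(m^\theta)$. A uniformly bounded class is Donsker for the chain if and only if it is Donsker for i.i.d. samples.

The new implications here are those from the chain to independent samples.

*Remark 2:* For a finite irreducible aperiodic chain, $\sigma<\infty$ is also necessary for a bound of the form (3). Otherwise $P^*P$ is reducible and fixes a nonconstant function $k$. Then $k(z_1)=Pk(z_0)$ almost surely, so the nonzero function $k-Pk$ has bounded partial sums.

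**Theorem 3:** For all integers $r\ge2$ and $m\ge r^2$, there are a finite reversible chain with $\tau\le Cr$ and a finite class $F$ such that $U(m,F)>0$ and
$$U(m,F)\ge\frac{r^2}{14}\,U_P(m,F).$$
The norm of $P$ on mean-zero $L^2(\rho)$ can be taken arbitrarily small.

For a single function, the asymptotic standard deviation can improve only by $O(\sqrt\tau)$. Theorem 3 shows that suprema behave differently, and that no spectral gap condition can replace $\tau$ in (3).

### B. Learning Rates

The analysis in [1] splits the error of an estimator $\hat f$ into a sample part and a hypothesis part. We use the form
$$\mathcal S=\mathcal E(\hat f)-\mathcal E_{\mathbf z}(\hat f),\qquad \mathcal H=\mathcal E_{\mathbf z}(\hat f)-\inf_{\|f\|\le2}\mathcal E_{\mathbf z}(f).$$
When $\|f_\rho\|\le1$, the excess risk has expectation at most $\mathbb E(\mathcal S+\mathcal H)$. For the minimizer of $\mathcal E_{\mathbf z}+\lambda\|\cdot\|$ over $\mathcal B$, we have $\mathcal H\le2\lambda$.

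**Theorem 4:** Let $\|f_\rho\|\le1$, let the noise be nondegenerate, and let $\tau,\sigma<\infty$ and $m\ge2\tau+2$. Suppose some estimator trained on the chain has $\mathbb E(\mathcal S+\mathcal H)\le\varepsilon$, where $\varepsilon>0$. For $0<\eta<1$, put
$$\lambda=\Big(\frac{10^5\tau\sigma}{\nu\eta}\Big)^2\varepsilon .$$
With probability at least $1-\eta$, every minimizer of $\mathcal E_{\mathbf z}+\lambda\|\cdot\|$ on $m$ **i.i.d.** samples has excess risk at most $36\lambda$.

This holds for each individual problem and needs no capacity assumption. It concerns rates obtained by error decomposition. The next theorem concerns the actual error. Let $\mathcal N$ denote covering numbers.

**Theorem 5:** Let $\|f_\rho\|\le1$ and let the noise be nondegenerate. Suppose that, for some $0<s<2$ and all small $\epsilon$,
$$c_1\epsilon^{-s}\le\log\mathcal N(\mathcal B_1,\|\cdot\|_\rho,\epsilon)\le\log\mathcal N(\mathcal B_1,\|\cdot\|_\infty,\epsilon)\le c_2\epsilon^{-s}.$$
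Let $\hat f$ minimize $\mathcal E_{\mathbf z}$ over $\{\|f\|\le2\}$. For each $\tau$ there are $c_0>0$ and $m_0$ such that every reversible chain with marginal $\rho$ and separation time at most $\tau$ satisfies
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c_0\,m^{-2/(2+s)}\qquad(m\ge m_0).$$

This is the classical i.i.d. rate [19]. The lower bound holds at every such target, even if the chain is designed with knowledge of $\rho$ and $m$.

We now turn to $\ell^1$-LSR itself. Write $L=\log(2m/\eta)$, with $m\ge2$.

**Theorem 6:**

(a) For an admissible problem and i.i.d. samples, $\lambda=C\sqrt{L/m}$ gives error $O(\sqrt{L/m}+L^3/m)$ with probability at least $1-\eta$.

(b) For each $\tau$ and $m\ge m_0(\tau)$, there is an admissible problem with diffuse noise on which every reversible chain with marginal $\rho$ and separation time at most $\tau$ gives expected error at least $c/\sqrt{\tau m}$.

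(c) For the same $\tau$ and $m$, there is an admissible problem with $\xi=\pm1$ on which every chain with marginal $\rho$ and separation time at most $\tau$, reversible or not, gives expected error at least $c/(\tau\sqrt m)$.

(d) For each $m$, there is an admissible problem with diffuse noise on which any $m$ examples give error at least $1/(8m)$.

In (b)–(d), $\lambda>0$ may depend on the sample. The kernels used there are indefinite.

*Remark 3:* In the resampling scheme of [1], a candidate $z'$ replaces the last accepted sample $z$ with probability $\min\{1,w(z')/w(z)\}$, where $w=e^{-(f_0(x)-y)^2}$. At stationarity, consecutive accepted samples have joint law proportional to $\min\{w(z),w(z')\}\rho(dz)\rho(dz')$. This chain is reversible, and it is uniformly ergodic when the pilot $f_0$ is bounded. Theorem 2 applies to it with its own stationary law. Any gain in the rate of uniform convergence must therefore come from the change of distribution.

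## IV. FASTER LEARNING WITH NONREVERSIBLE MARKOV SAMPLING

Theorem 1 indicates how to obtain a real gain: the noise should telescope. For diffuse noise, this can be arranged with the marginal $\rho$ unchanged. The construction is a form of antithetic sampling, known as complete mixability [20]; see [21] for sums of uniform variables.

Put $r=\lceil4/\omega\rceil+1$, $j=4r+2$, and $k=\lceil j/\alpha\rceil+1$. Below, $W_0,W_1$ are uniform on $[0,1]$ and $W_2$ is uniform on $[0,1/2]$. They are independent and are redrawn for each block.

**Algorithm 1: Balanced Markov Sampling**

1) Draw a block length $\ell$ uniformly from $\{k,k+1\}$, and draw $x\sim\rho_X$. Write $\rho(\cdot\mid x)=(j/\ell)\,\mathrm{Unif}(I)+(1-j/\ell)\mu$, where $I$ has length $\omega$ and center $y_0$.

2) With $q$ the quantile function of $\mu$, form the labels $q((i-W_0)/(\ell-j))$ for $1\le i\le\ell-j$. Let $T$ be their sum. Put $D=(\mathbb E[T\mid x,\ell]-T)/\omega$ and $N=\lfloor D+W_1\rfloor$.

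3) Form $j$ further labels $y_0+\omega v$. The values of $v$ are:
   - $D+W_1-N-\frac12$ and $\frac12-W_1$;
   - $r+N$ copies of the pair $(W_2,\frac12-W_2)$;
   - $r-N$ copies of the pair $(-W_2,W_2-\frac12)$.

4) Output the $\ell$ labels in random order, each with input $x$. Return to step 1.

The state consists of the current block and the position in it.

**Theorem 7:** Let the noise be diffuse. The stationary version of Algorithm 1 has marginal $\rho$ and a separation time bounded in terms of $\alpha,\omega$. It depends neither on $K$ nor on $m$. For every $K$ making the problem admissible, $\lambda=C_{\alpha,\omega}L/m$ gives
$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C'_{\alpha,\omega}\,L^3/m$$
with probability at least $1-\eta$.

By Theorem 6(d), this rate is optimal up to logarithms. Algorithm 1 uses the conditional law of the labels, so it is an existence result and cannot be run on a given i.i.d. sample. The lower bounds in Section III allow the same knowledge and the same hidden coordinates.

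## V. CONCLUSION

A reversible uniformly ergodic chain can reduce uniform deviations by a factor of order $\tau^2$, and by no more. Without reversibility, telescoping can change the rate, and it gives $\ell^1$-LSR the exponent $1$ proposed in [1] when the noise is diffuse.

We have not determined the best learning rate for reversible chains whose separation time grows with $m$. Theorem 5 also leaves open the actual error for entropy exponents $s\ge2$.

## APPENDIX A

### A. Main Tools

Let $\epsilon_i$ be independent random signs and $\mathcal R(n,F)=\mathbb E\sup_F|\sum_{i\le n}\epsilon_if(z_i')|$. We use the following published results.

**(T1)** [22] We have $U\le2\mathcal R$, and $\mathcal R\le2U$ for mean-zero classes. Multiplying the summands by numbers in $[-1,1]$, independent of the signs and of $f$, does not increase $\mathcal R$. If $G$ is bounded by $1$, then $\mathcal R(n,G^2)\le4\mathcal R(n,G)$.

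**(T2)** [23] If $N$ vectors $v\in[-1,1]^m$ have mutual Euclidean distances at least $a$, then $\mathbb E\max_v\sum_i\epsilon_iv_i\ge c\min\{a\sqrt{\log N},a^2\}$.

**(T3)** [24] Let $p,q\equiv1\pmod 4$ be primes with $q>p^3$ and $p$ a square modulo $q$. There is a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_pq$. All its adjacency eigenvalues, except the simple eigenvalue $p+1$, have modulus at most $2\sqrt p$.

**(T4)** (Linnik; see [25].) For every $N\ge2$ there is a prime $q\equiv1\pmod N$ with $q\le N^C$.

**Lemma 1:** $U(n,F)$ is nondecreasing and subadditive in $n$. It is subadditive under sums of commonly indexed families. It does not increase under a conditional expectation or a $\rho$-preserving Markov kernel $Q$. For each $\ell\ge1$,
$$U(n,F)\le\ell\,U(n,(I-Q)F)+U(n,Q^\ell F).\tag{4}$$
If $Q$ has separation time $\sigma$, then $U(n,F)\le2\sigma U(n,(I-Q)F)$.

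*Proof:* The first assertions follow from the triangle and Jensen inequalities. For (4), use $I-Q^\ell=\sum_{i<\ell}Q^i(I-Q)$. Finally, $Q^\sigma=(\Pi+R)/2$ gives $U(n,Q^\sigma F)\le U(n,F)/2$. ∎

The next lemma is a routine regeneration estimate; compare [5]–[7].

**Lemma 2:** Let $p\in\{1,2\}$. Suppose the $p$th moment of the supremum defining $U(j,F)$ is at most $\psi(j)$ for all $j\ge0$, where $\psi$ is concave and nondecreasing. Then the supremum defining $U_P(m,F)$ has $L^p$ norm at most
$$\tau\sum_{a\ge0}\psi\big(2^{-a}\lceil m/\tau\rceil\big)^{1/p}.$$

*Proof:* Split the path into $\tau$ progressions of spacing $\tau$. Generate each by choosing $\Pi$ or $R$ with fair coins. The age of a term is the number of $R$ steps since the last $\Pi$ step, or since the start. Given the coins, the terms of age $a$ are i.i.d. from $\rho$. Their expected number is at most $2^{-a}\lceil m/\tau\rceil$. Apply the Jensen and Minkowski inequalities. ∎

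**Lemma 3:** Let $P^\tau\ge\Pi/2$, $|\phi|\le1$, and $\rho\phi=0$. Put $k=\sum_{t\ge0}P^t\phi$ and $v=\mathbb E(k(z_1)-Pk(z_0))^2$.

(i) If $P$ is reversible, then $\rho\phi^2/(3\tau)\le v\le3\tau\rho\phi^2$.

(ii) If $\phi$ takes only the values $\pm1$, then $v\ge(2\pi\tau)^{-2}$.

(iii) For fixed $\tau$ and $v_0>0$, the law of $(mv)^{-1/2}\sum_{t\le m}\phi(z_t)$ tends to $N(0,1)$, uniformly over all $P,\phi$ with $v\ge v_0$.

*Proof:* On mean-zero functions, $P^\tau$ has norm at most $1/2$ in both $L^\infty$ and $L^2$. In particular, $|k|\le2\tau$.

For (i), $v$ is the integral of $(1+x)/(1-x)$ against the spectral measure of $\phi$, which is supported in $|x|\le2^{-1/\tau}$. Now use $(1-2^{-1/\tau})/(1+2^{-1/\tau})\ge1/(3\tau)$.

For (ii), put $\chi=e^{i\pi k}$ and
$$M=k(z_1)-Pk(z_0)=k(z_1)-k(z_0)+\phi(z_0).$$
Then $\chi(z_1)=-\chi(z_0)e^{i\pi M}$, so $\|(I+P)\chi\|_2\le\pi\sqrt v$. The Neumann series bounds $(I+P)^{-1}$ by $2\tau$ on mean-zero functions, and this inverse equals $1/2$ on constants. Hence $1\le2\tau\pi\sqrt v$.

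For (iii), the sum is within $4\tau$ of a martingale whose increments are bounded by $4\tau$. The average of its conditional variances has mean $v$ and variance $O(\tau^5/m)$. The central limit theorem for martingale arrays [26] therefore applies along every sequence of such chains. ∎

The last lemma uses Maurey's approximation at several scales. Related estimates for fixed dictionaries appear in [27], [28].

**Lemma 4:** Let $|K|,|f_\rho|\le1$, let $u_1,\dots,u_n$ be i.i.d. from $\rho_X$, and put $L=\log(4n/\eta)$. With probability at least $1-\eta$, every $f=\sum_ic_iK_{u_i}$ with $\sum_i|c_i|\le5$ satisfies
$$\|f-f_\rho\|_\rho^2\le\frac Cn\sum_i(f-f_\rho)(u_i)^2+\frac{CL^3}n.$$

*Proof:* Let $\gamma$ range over the powers of $2$ in $[n^{-1/2},4]$, and put $d=\lceil800\gamma^{-2}\log(8n^2)\rceil$.

Average $d$ independent terms, each equal to $5\,\mathrm{sign}(c_i)K_{u_i}$ with probability $|c_i|/5$, and to zero otherwise. By Hoeffding's inequality, the average differs from $f$ by more than $\gamma/4$ at a given point with probability at most $1/(4n^2)$. Some realization $f'$ is therefore within $\gamma/4$ of $f$ at every $u_i$, and also outside a set of measure $1/n$.

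There are at most $(2n+1)^d$ patterns of indices and signs. Fix one and condition on the points it uses. The set $E=\{|f'-f_\rho|>3\gamma/4\}$ is then fixed. The number $Y$ of remaining points in $E$ is binomial, with mean at least $n\rho_X(E)-d$. Chernoff's bound gives $\mathbb P(\mathbb EY\ge2Y+2a)\le e^{-a}$.

Take a union bound over patterns and scales. With probability at least $1-\eta$, every $h=f-f_\rho$ and every $\gamma$ satisfy
$$\rho_X(|h|>\gamma)\le\frac2n\#\{i:|h(u_i)|>\gamma/2\}+\frac{CL^2}{n\gamma^2}.$$
Since $|h|\le6$, we have $h^2\le4/n+4\sum_\gamma\gamma^2\mathbf 1_{|h|>\gamma}$. Also $\sum_\gamma\gamma^2\mathbf 1_{|h|>\gamma/2}\le6h^2$. Summing over the $O(L)$ scales finishes the proof. ∎

## APPENDIX B

### A. Proofs of Main Results

*1) Two Projections:* Define
$$D_1f(z,w)=\tilde Hf(z)+f(z)+f(w)+Hf(w),$$
$$D_2f(z,w)=\tilde Hf(z)+f(z)+Hf(z).$$
Then $\Delta=D_1-D_2$. Throughout, $n=\lfloor(m-1)/(2\tau+1)\rfloor\ge1$, so $m\le6\tau n$.

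**Proposition 1:** For each $D\in\{D_1,D_2\}$, the path $z_1,\dots,z_m$ can be coupled with i.i.d. copies $e_1,\dots,e_n$ of $(z_0,z_1)$ so that, for every integrable $f$,
$$\mathbb E\Big[\sum_{t=1}^m(f(z_t)-\rho f)\,\Big|\,e_1,\dots,e_n\Big]=\frac14\sum_{i=1}^n\big(Df(e_i)-\mathbb EDf\big).\tag{5}$$
Consequently,
$$U(n,DF)\le4U_P(m,F),\qquad U(n,DF)\le16\tau\,U(n,F).\tag{6}$$

*Proof:* For $D_1$, divide the path into $n$ consecutive windows of $2\tau+1$ steps that share endpoints, followed by a remainder. If a window starts at $u$, let $z,w,v$ be its states after $\tau$, $\tau+1$, and $2\tau+1$ steps. Their conditional law satisfies
$$P^\tau(u,dz)P(z,dw)P^\tau(w,dv)\ge\tfrac14\rho(dz)P(z,dw)\rho(dv).$$

In window $i$, toss an independent coin with heads probability $1/4$. On heads, set $(z,w)=e_i$ and draw a fresh $v\sim\rho$. On tails, draw $(z,w,v)$ from the normalized remaining measure, without using $e_i$. Fill in the other states from their conditional laws given these, and continue with $P$ after the last window. The resulting path has the required law.

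The coins and the window endpoints are generated without reference to any $e_i$. Thus $e_i$ affects only the interior of window $i$, and only on heads. On that event, $u$ and $v$ have law $\rho$ and are independent of $e_1,\dots,e_n$. The interior sum therefore has conditional mean $D_1f(e_i)$. This gives (5) up to a constant, which is determined by taking expectations.

For $D_2$, use windows of $2\tau$ steps. On heads, set the midpoint equal to the first component of $e_i$.

Jensen's inequality gives the first bound in (6). For the second, apply (5) with one window to each of $n$ independent paths of length $2\tau+2$. At each time, their states form an i.i.d. sample. Hence $U(n,DF)\le4(2\tau+2)U(n,F)$. ∎

**Proof of Theorem 1:** Inequality (2) follows from $\Delta=D_1-D_2$ and (6). By subadditivity, $U(m,\Delta F)\le48\tau U_P(m,F)$, which gives one implication. For the other, write
$$\sum_{t=1}^mf(z_t)=\sum_{t=1}^m\Delta f(z_{t-1},z_t)+Hf(z_0)-Hf(z_m).$$
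The chain of pairs has separation time at most $\tau+1$. Apply Lemma 2 to it with $\psi(j)=Aj^\theta$. The two boundary terms contribute $O(1)$. ∎

**Proof of Theorem 2:** Put $h=Hf$ and $k=f+h$, so that $\Delta f(z,w)=k(w)-h(z)$. Its conditional expectations given $z$ and given $w$ are, respectively,
$$a_f=Pk-h,\qquad b_f=k-P^*h.$$
Therefore
$$(I-P^*P)k=b_f-P^*a_f,\qquad f=k-Pk+a_f.\tag{7}$$

(a) Lemma 1 and the first identity give $U(n,\{k\})\le4\sigma U(n,\Delta F)$. The second identity then gives
$$U(n,F)\le(8\sigma+1)U(n,\Delta F)\le9\sigma\big(U(n,D_1F)+U(n,D_2F)\big).\tag{8}$$
Combine this with (6) and $U(m,F)\le6\tau U(n,F)$.

(b) Choose $\ell=O(\log m)$ with $a\varphi^\ell\le m^{-4}$. Repeat the construction with $\ell$ in place of $\tau$ and with every coin showing heads. Use everywhere-defined versions of the conditional laws between skeleton states.

At most $2n$ transitions $P^\ell$ have been replaced by $\Pi$, each from a state with law $\rho$. The new path is therefore within total variation $2n\beta(\ell)\le2m^{-3}$ of the true one. Its sums, centered at their own means, satisfy (5) without the factor $1/4$. Recentering costs at most a factor $2$, so
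$$U(n,\Delta F)\le4U_P(m,F)+16m^{-2}.$$
Since $|k|\le\ell$, we have $U(n,\{P^{2\ell}k\})\le2n\ell\beta(2\ell)\le2m^{-2}$. Now (4) with $Q=P^2$ and (7) give
$$U(n,F)\le(4\ell+1)U(n,\Delta F)+4m^{-2}.$$
Multiply by $6\ell$. ∎

**Proof of Corollary 1:** The assertion on rates follows from Theorem 2 and Lemma 2.

For a bounded class, Lemma 3 gives Gaussian finite-dimensional limits whose variance semimetric is equivalent to the i.i.d. one. Let $F_\delta$ consist of the differences of members of $F$ with standard deviation at most $\delta$. The Donsker property is equivalent to total boundedness together with asymptotic equicontinuity [29, Ex. 1.5.10].

The suprema over $F_\delta$, divided by $\sqrt m$, have uniformly bounded variances. This follows from the bounded differences inequality for uniformly ergodic chains [30]. Equicontinuity is therefore equivalent to
$$\lim_{\delta\to0}\limsup_{m\to\infty}m^{-1/2}U_P(m,F_\delta)=0,$$
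and likewise for $U$. Theorem 2 transfers this condition from the chain to i.i.d. samples.

Conversely, if $\limsup_j j^{-1/2}U(j,F_\delta)<a$, then $U(j,F_\delta)\le a\sqrt j+bj^{1/4}$ for some $b$ and all $j$. Lemma 2 bounds the Markov upper limit by $4a\sqrt\tau$. ∎

*2) Sharpness:*

**Proof of Theorem 3:** Take any prime $p\ge m^3$ with $p\equiv1\pmod4$. By (T4), choose a prime $q\equiv1\pmod{4p^{3r}}$ with $\log_pq\le Cr$. Quadratic reciprocity shows that (T3) applies. The graph has girth at least $6r$, and its number of vertices $N$ satisfies $p^{9r}/3\le N\le q^3/2$.

Let $P$ be its simple random walk. Its norm on mean-zero functions is at most $2/\sqrt p\le p^{-1/4}$. Hence $|P^t(u,v)-1/N|\le p^{-t/4}$, and $\tau\le\lceil12\log_pq\rceil\le Cr$.

Let $d$ be the graph distance. For each set $A$ of at most $m$ vertices at mutual distances at least $3r$, put
$$f_A(v)=\sum_{c\in A}(-1)^{d(v,c)}\big(r-d(v,c)\big)_+ .$$
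Let $F$ consist of these functions. Then $|f_A|\le r$ and $m|\rho f_A|\le m^2r(p+1)^r/N\le1$.

An i.i.d. sample is $3r$-separated except with probability at most $m^2(p+1)^{3r}/N\le1/4$. Taking $A$ to be the sample gives $U(m,F)\ge\frac34(mr-1)\ge mr/2$.

The walk never backtracks, except with probability at most $m/p$. Balls of radius $2r$ induce trees. Inside such a ball, the distance from a nonbacktracking path to the center first decreases and then increases, by one per step. A complete visit to a ball of radius $r$, reaching distance $r-a$ from its center, therefore contributes
$$\pm\big(a-2(a-1)+2(a-2)-\cdots\big)\in\{0,\pm1\}.$$

Successive visits to such balls centered in $A$ are at least $r$ steps apart, so there are at most $m/r+1$ visits. At most two are cut by the ends of the path, and each of those contributes at most $2r$. These bounds hold for every $A$. Including the centering and the backtracking event,
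$$U_P(m,F)\le m/r+4r+4\le7m/r.\qquad∎$$

*3) Sample Error Estimates:* Theorems 4 and 5 use local Rademacher complexities [31] and a quadratic offset, as in [32]. Define
$$V=\mathcal E(f_\rho)-\mathbb E\inf_{\|f\|\le2}\mathcal E_{\mathbf z}(f),$$
where the expectation is under the chain.

**Proposition 2:** Let $\|f_\rho\|\le1$, let the noise be nondegenerate, and let $\tau,\sigma<\infty$ and $m\ge2\tau+2$. For $\delta>0$ and $0<b\le\nu/(4608\tau\sigma)$,
$$U(m,\xi G_\delta)+U(m,G_\delta^2)\le\frac{7344\,\tau\sigma}{\nu}\,m\Big(\frac Vb+b\delta^2\Big).$$

*Proof:* Write $G=G_\delta$. Condition on the inputs and apply Jensen's inequality to $|\xi|$. Together with (T1), this gives, for every $j$,
$$\nu\mathcal R(j,G)\le2U(j,\xi G),\qquad U(j,G^2)\le\frac{16}{\nu}U(j,\xi G).\tag{9}$$

For $h\in G$, the function $f_\rho+bh$ has norm at most $2$. Hence
$$\mathbb E\sup_{h\in G}\sum_{t=1}^m\big(2b\,\xi_th(x_t)-b^2h(x_t)^2\big)\le mV.$$
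Condition on $e_1,\dots,e_n$ in Proposition 1 and apply Jensen's inequality. Since $G=-G$, for either choice of $D$ we obtain
$$\frac b2U(n,D(\xi G))\le mV+b^2m\delta^2+\frac{b^2}4U(n,D(G^2)).$$

Put $u=U(n,\xi G)$. By (6) and (9), $U(n,D(G^2))\le256\tau u/\nu$. Substitution in (8) gives
$$u\le36\sigma m\Big(\frac Vb+b\delta^2\Big)+\frac{2304\,\tau\sigma b}{\nu}\,u.$$
The last term is at most $u/2$. Absorb it, use $U(m,\xi G)\le6\tau u$, and apply (9). ∎

**Proof of Theorem 4:** Since $\mathcal E(\hat f)\ge\mathcal E(f_\rho)$, we have $V\le\varepsilon$. Take $b=\nu\eta/(10^5\tau\sigma)$ and $\delta^2=\lambda=\varepsilon/b^2$. By Proposition 2 and Markov's inequality, with probability at least $1-\eta$ the i.i.d. sample satisfies, for all $h\in G_\delta$,
$$\Big|\frac1m\sum_i\xi_ih(x_i)\Big|\le\frac{\delta^2}5,\qquad\big|\|h\|_{\mathbf z}^2-\|h\|_\rho^2\big|\le\frac{\delta^2}5.$$

Suppose $\max\{\|h\|,\|h\|_\rho/\delta\}=1$. The objective at $f_\rho+6h$ exceeds that at $f_\rho$ by at least
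$$36\|h\|_{\mathbf z}^2-\tfrac{12}5\delta^2+(6\|h\|-2)\delta^2.$$
This is positive both when $\|h\|=1$ and when $\|h\|_\rho=\delta$. By convexity, every minimizer lies in $f_\rho+6G_\delta$. ∎

**Proof of Theorem 5:** Constants here may depend on $\tau$, $\nu$, and the entropy bounds. Put $\delta_m=m^{-1/(2+s)}$, so that $\delta_m^{-s}=m\delta_m^2$. Since $s<2$, we can fix $\theta$ with $\max\{0,1-1/s\}<\theta<s/(2+s)$.

*Step 1: An upper bound on the local process.* For $j$ i.i.d. examples, chain over uniform-norm nets inside $G_\delta$, with dyadic meshes $\gamma$ from $1$ down to about $j^{-1/s}$. There are at most $\exp(C\gamma^{-s})$ links at mesh $\gamma$. Each has uniform norm at most $3\gamma$ and $L^2$ norm at most $3\min\{\gamma,\delta\}$.

By Bernstein's inequality, the largest noise-weighted link sum has $L^2$ norm at most
$$C\big(\sqrt j\min\{\gamma,\delta\}\gamma^{-s/2}+\gamma^{1-s}\big).$$
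The final remainder is at most $Cj^{1-1/s}$. Summing over $\gamma$ gives $C(\sqrt j\,\delta^{1-s/2}+j^\theta)$. Lemma 2 with $p=2$ now yields, for $Z_\delta=\sup_{h\in G_\delta}|\sum_{t\le m}\xi_th(x_t)|$ under the chain,
$$\|Z_\delta\|_2\le C\big(\sqrt m\,\delta^{1-s/2}+m^\theta\big).$$

*Step 2: A small error forces small i.i.d. complexity.* Suppose $\mathbb E\|\hat f-f_\rho\|_\rho^2\le\delta^2$, where $\delta=a\delta_m$. With $h=(\hat f-f_\rho)/3$, we have $h/(1+\|h\|_\rho/\delta)\in G_\delta$. By the Cauchy–Schwarz inequality,
$$V\le\frac6m\mathbb E\big[(1+\|h\|_\rho/\delta)Z_\delta\big]\le\frac{12}m\|Z_\delta\|_2\le C\big(a^{1-s/2}+o(1)\big)\delta_m^2.$$
Given $\eta>0$, choose $b$ small in Proposition 2, then $a$ small and $m$ large. This gives
$$U(m,\xi G_{\delta_m})+U(m,G_{\delta_m}^2)\le\eta m\delta_m^2.\tag{10}$$

*Step 3: The entropy contradicts (10).* Choose $\kappa\in(0,1)$ with $c_1(2\kappa)^{-s}\ge c_2+1$. Cover $\mathcal B_1$ by $L^2$ balls of radius $\delta_m$, and take a maximal $2\kappa\delta_m$-separated subset of $\mathcal B_1$. One ball contains at least $\exp(\delta_m^{-s})$ of its points. Subtracting one of these points and halving gives as many $\kappa\delta_m$-separated elements of $G_{\delta_m}$.

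Their half-differences also lie in $G_{\delta_m}$. If $\eta\le\kappa^2/16$, then (10) and Markov's inequality show that, with probability at least $1/2$, their vectors of values on an i.i.d. sample are $\kappa\delta_m\sqrt{m/2}$-separated. By (T2),
$$\mathcal R(m,G_{\delta_m})\ge c\kappa^2m\delta_m^2.$$
But (9) and (10) bound the left side by $2\eta m\delta_m^2/\nu$. This is a contradiction for small $\eta$. ∎

*4) Learning Rates of ℓ¹-LSR:*

**Proof of Theorem 7 and Theorem 6(a):** We first check Algorithm 1, conditionally on $x$ and $\ell$.

Since $q$ is monotone with values in $[-2,2]$, the sum $T$ ranges over an interval of length at most $4$. Hence $|N|\le r$, and $\mathbb EN=\mathbb ED=0$. The labels in step 2 have average law $\mu$.

The first two values of $v$ in step 3 are uniform on $[-1/2,1/2]$ and sum to $D-N$. The other $4r$ values sum to $N$, and their average law is uniform because $\mathbb EN=0$. After the random permutation, each label therefore has law $\rho(\cdot\mid x)$. The labels sum to $\mathbb ET+jy_0=\ell f_\rho(x)$, so the noise in every block sums to zero.

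The pair (length, position) is an irreducible aperiodic finite chain depending only on $k$. After $k+1$ steps, the current block has fresh contents given its length. Thus $\tau$ is bounded in terms of $k$, and the stationary output has law $\rho$.

Condition on the lengths and the initial position. The blocks meeting the sample have i.i.d. inputs $u_1,\dots,u_n$, where $n\ge m/(k+1)$. For Theorem 6(a), use blocks of length one and read $k=0$. Put
$$\zeta=\max_i\Big|\frac1m\sum_t\xi_tK(x_t,u_i)\Big|,\qquad f^\circ=\frac1n\sum_ig(u_i)K_{u_i}.$$

For Algorithm 1, only the two end blocks contribute to $\zeta$, so $\zeta\le6(k+1)/m$. For i.i.d. samples, Hoeffding's inequality given the inputs yields $\zeta\le C\sqrt{L/m}$ with probability at least $1-\eta/3$. In that case we may assume $L\le m$, since the claim is otherwise trivial.

Hoeffding's inequality given each $u_i$ also shows that $\max_i(f^\circ-f_\rho)(u_i)^2\le CL/n$ with probability at least $1-\eta/3$. The stated choices of $\lambda$ thus ensure $\zeta\le\lambda/4$ and $\|f^\circ-f_\rho\|_{\mathbf z}^2\le\lambda$.

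Let $\Lambda=\sum_t|c_t|$. Comparing the objective with its value at $f^\circ$ gives
$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf z}^2+\lambda\Lambda\le2\lambda+2\zeta(\Lambda+1).$$
Hence $\Lambda\le5$ and $\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf z}^2\le5\lambda/2$. The mean square error on $u_1,\dots,u_n$ is at most $k+1$ times as large. Apply Lemma 4 with confidence $1-\eta/3$. Clipping can only reduce the error. ∎

**Proof of Theorem 6(b)–(d):** Let $d$ be a power of $2$, let $\rho_X$ be uniform on $\{1,\dots,d\}$, and let $K$ be the Sylvester–Hadamard matrix. Its columns $K_j$ are orthonormal in $L^2(\rho_X)$. Take $g=1$, so that $f_\rho$ has coefficients $c_j^*=1/d$. The noise is independent of $x$. It is uniform on $[-1,1]$ in (b) and (d), and uniform on $\{\pm1\}$ in (c).

Let $c\in\mathbb R^d$ collect the coefficients of the estimator, merging repeated inputs. If clipping is active at some input, the error is at least $1/d$. Thus in every case
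$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge\min\{1/d,\ |c-c^*|_2^2\}.\tag{11}$$

For (d), choose $2m\le d<4m$. At least $d/2$ entries of $c$ vanish, so (11) is at least $1/(2d)>1/(8m)$.

For (b), put $v_0=1/(9\tau)$. For (c), put $v_0=(2\pi\tau)^{-2}$. Choose $\sqrt{m/v_0}\le d<2\sqrt{m/v_0}$, and define
$$w_j=\frac1m\sum_t\xi_tK_j(x_t),\qquad\Gamma_{ij}=\frac1m\sum_tK_i(x_t)K_j(x_t).$$
By Lemma 3, $\mathbb P(w_j\le-1/d)\ge1/7$ for all $j$ once $m\ge m_0(\tau)$. Hence $N=\#\{j:w_j\le-1/d\}$ has mean at least $d/7$.

Let $E$ be the event that no input occurs more than $2m/d$ times. To estimate it, split the path into progressions of spacing $\tau\lceil3\log_2m\rceil$. Each is within total variation $m^{-2}$ of an i.i.d. sequence. In each, every input has expected count at least $c_\tau\sqrt m/\log m$. Chernoff's bound and a union bound give $\mathbb P(E^c)\le1/14$ for $m\ge m_0(\tau)$. On $E$, we have $\|\Gamma\|\le2$.

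Suppose $w_j\le-1/d$. If $c_j\le0$, then $|c_j-c_j^*|\ge1/d$. If $c_j>0$, the optimality condition gives
$$\big(\Gamma(c-c^*)\big)_j=w_j-\lambda/2\le-1/d.$$
On $E$, it follows for every $\lambda$ that
$$N/d^2\le|c-c^*|_2^2+|\Gamma(c-c^*)|_2^2\le5|c-c^*|_2^2.$$
By (11), the expected error is at least
$$\frac{\mathbb E[N\mathbf 1_E]}{5d^2}\ge\frac1{70d}\ge\frac1{140}\sqrt{\frac{v_0}m}.\qquad∎$$
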